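# Primal separation and optimization for 0/1 polytopes: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 0/1 primal separation problem one has to cut off a point from a 0/1 polytope $P\subseteq\mathbb R^n$ by a valid inequality that is tight at a prescribed extreme point. Eisenbrand, Rinaldi and Ventura proved that this problem is polynomial time equivalent to linear optimization over $P$, when an initial extreme point is supplied.

We give a short proof of their theorem. The variables are released from their initial values one at a time. A single valid inequality shows that each new optimum can be computed from the constraints that are tight at the previous one. Optimization thus amounts to $n$ linear programs for which primal separation is a separation oracle. Like the original proof, ours uses the classical equivalence of standard separation and optimization. It needs no optimality tests, no scaling and no convergence estimate, and it yields the equivalence of 0/1 augmentation and 0/1 optimization as a consequence.

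## 1. Introduction

The ellipsoid method optimizes a linear function over a polytope in polynomial time, provided that violated inequalities can be found in polynomial time [7, 9, 14]. Primal cutting plane algorithms, such as the one of Padberg and Hong [13], ask for less. They maintain a feasible integral point $\bar x$ and look only for violated inequalities that are tight at $\bar x$. This task is called *primal separation*, and it often admits simpler algorithms than standard separation [4, 10].

Eisenbrand, Rinaldi and Ventura [4] showed that for 0/1 polytopes nothing is lost by this restriction.

**Theorem 1.** *For every family of 0/1 polytopes, 0/1 primal separation and 0/1 optimization are polynomial time equivalent. In both problems a 0/1 point of the polytope is part of the input.*

The difficulty is that primal separation at $\bar x$ describes only the cone of $P$ at $\bar x$, so the ellipsoid method cannot be applied to $P$ itself. In [4] this is overcome in three stages. The ellipsoid method is used to test whether $\bar x$ is optimal on a face. Then $n+1$ such tests produce a better 0/1 point. Finally, the theorem of Schulz, Weismantel and Ziegler [18] and of Grötschel and Lovász [6], which rests on scaling, turns augmentation into optimization. The converse is obtained through standard separation and an exercise in [12]. Schulz [17] later extended the list of equivalent problems to fifteen.

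Other proofs can be assembled from later work on short paths in 0/1 polytopes. Chubanov's generalized simplex method [2] uses optimality tests to reach an optimum along at most $n$ edges, and it can replace the last two stages. One can also follow the steepest edges of De Loera, Kafer and Sanità [3] or the shadow paths of Black, De Loera, Kafer and Sanità [1]. The next edge is then found by a linear program over a section of the cone at the current point, see also [15]. These routes require a procedure that identifies an edge, together with an analysis of the resulting path.

Our proof has one stage and does not refer to edges. We fix all variables at their initial values and release them one by one. After each release, the inequalities that are tight at the old optimum give the new optimal value *exactly* (Lemma 2). If ties are broken by powers of two, the last $n$ binary digits of this value are the new optimal solution.

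Several ingredients are borrowed. Viewing primal separation as standard separation for a cone, and applying this on coordinate faces, is taken from [4]. Induction over coordinate faces goes back at least to Naddef [11], and releasing the coordinates in a fixed order is the idea behind the ordered shadow rule of [1]. That rule and Chubanov's method are the closest relatives of our algorithm, and both already achieve a bound of $n$ moves. The tie-breaking is folklore, and our converse reduction is the usual polarity argument [8]. The contribution of this note is the direct reduction by means of Lemma 2, and the proof of that lemma by one inequality.

Theorem 1 is proved in Sections 3 and 4. Section 5 contains two complements that the proof does not need.

## 2. Preliminaries and notation

Throughout, $P\subseteq\mathbb R^n$ is the convex hull of a nonempty set $X\subseteq\{0,1\}^n$. It belongs to some family of 0/1 polytopes whose encoding is left unspecified. A problem *reduces* to another if it can be solved in polynomial time with a subroutine for the other, called on the same $P$. We do not assume that $P$ is full-dimensional or that the family is closed under taking faces.

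An inequality is *tight* at $v\in X$ if it is valid for $P$ and holds with equality at $v$.

The proof of Theorem 1 uses one outside result, and only its implication from separation to optimization. See [8, Theorem 6.4.9] or [16, Chapter 14].

**Theorem 2.** *Let $K\subseteq\mathbb R^n$ be a nonempty polytope that can be described by rational inequalities, each of encoding length at most $\varphi$. Given $n$ and $\varphi$, either of the following problems can be solved with a subroutine for the other, in time polynomial in $n$, $\varphi$, the length of the input and the running time of the subroutine.*

*(a) Given $z\in\mathbb Q^n$, assert that $z\in K$ or find an inequality that is valid for $K$ and violated by $z$.*

*(b) Given $g\in\mathbb Q^n$, find a point of $K$ that maximizes $g^Tx$.*

For $v\in X$ we define

$$
\begin{aligned}
N(v)&=\{a\in[-1,1]^n \mid a^T(y-v)\le 0\ \text{ for all } y\in X\},\\
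T(v)&=\{x\in\mathbb R^n \mid a^T(x-v)\le 0\ \text{ for all } a\in N(v)\}.
\end{aligned}
$$

Up to positive scaling, the inequalities tight at $v$ are the inequalities $a^Tx\le a^Tv$ with $a\in N(v)$. Hence the cone $T(v)$ consists of the points that satisfy all inequalities tight at $v$. In particular, $P\subseteq T(v)$.

The polytope $N(v)$ contains $0$ and is defined by a system with entries $0,\pm1$. By Cramer's rule its extreme points have encoding length polynomial in $n$, and these extreme points suffice in the definition of $T(v)$. Thus Theorem 2 applies, with $\varphi$ a fixed polynomial in $n$, both to $N(v)$ and to any nonempty intersection of $T(v)$ with a face of the unit cube.

## 3. Optimization, augmentation, and the two separation problems

We consider the four problems of [4]. Each of them receives a point $\bar x\in X$.

> **0/1 OPTIMIZATION (0/1-OPT)**
> For $c\in\mathbb Z^n$, compute a maximizer of $c^Tx$ over $X$.

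> **0/1 AUGMENTATION (0/1-AUG)**
> For $c\in\mathbb Z^n$, compute $y\in X$ with $c^Ty>c^T\bar x$, or report that there is none.

> **0/1 SEPARATION (0/1-SEP)**
> For $x^*\in\mathbb Q^n$, compute an inequality valid for $P$ that $x^*$ violates, or report that there is none.

> **0/1 PRIMAL SEPARATION (0/1-PSEP)**
> For $x^*\in\mathbb Q^n$, compute an inequality tight at $\bar x$ that $x^*$ violates, or report that there is none.

By definition, a subroutine for 0/1-PSEP solves the separation problem for $T(\bar x)$. In the same way, 0/1-AUG solves the separation problem for $N(\bar x)$, and this gives the easy half of Theorem 1.

**Lemma 1.** *0/1-PSEP reduces to 0/1-AUG, and hence to 0/1-OPT.*

*Proof.* To separate $a\in\mathbb Q^n$ from $N(\bar x)$, check the bounds $-1\le a_j\le 1$ and then call 0/1-AUG with a positive integral multiple of $a$. Either $\bar x$ is optimal and $a\in N(\bar x)$, or we obtain $y\in X$ whose constraint $a^T(y-\bar x)\le0$ is violated.

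By Theorem 2 we can therefore find $a\in N(\bar x)$ maximizing $a^T(x^*-\bar x)$. If the maximum is positive, we return $a^Tx\le a^T\bar x$. Otherwise $x^*\in T(\bar x)$, and no inequality tight at $\bar x$ is violated. Finally, one call to 0/1-OPT solves 0/1-AUG. □

## 4. Reducing optimization to primal separation

Fix $\bar x\in X$ and $w\in\mathbb Z^n$. For $k=0,\dots,n$ let

$$
C_k=\{x\in[0,1]^n\mid x_j=\bar x_j\ \text{ for all } j>k\},\qquad
\mu_k=\max\{w^Ty\mid y\in X\cap C_k\}.
$$

Then $\{\bar x\}=C_0\subseteq\dots\subseteq C_n=[0,1]^n$ and $\mu_0\le\dots\le\mu_n$.

**Lemma 2.** *Let $1\le k\le n$, and let $v$ maximize $w^Tx$ over $X\cap C_{k-1}$. Then*

$$
\max\{w^Tx\mid x\in T(v)\cap C_k\}=\mu_k .
$$

*Proof.* The maximum is at least $\mu_k$ because $X\subseteq T(v)$. For the other direction, put $d_j(x)=x_j$ if $\bar x_j=0$ and $d_j(x)=1-x_j$ if $\bar x_j=1$. We claim that

$$
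w^Tx\ \le\ \mu_{k-1}+\sum_{j=k}^n(\mu_j-\mu_{k-1})\,d_j(x) \tag{1}
$$

is tight at $v$. Both sides equal $\mu_{k-1}$ at $v$. At any $y\in X$ all terms of the sum are nonnegative, so (1) holds if $y\in C_{k-1}$. If $y\notin C_{k-1}$, let $j\ge k$ be the last index with $y_j\ne\bar x_j$. Then $d_j(y)=1$ and $y\in C_j$, so the right-hand side is at least $\mu_j\ge w^Ty$. This proves the claim.

Consequently (1) holds on $T(v)$. On $C_k$ we have $d_k(x)\le1$ and $d_j(x)=0$ for $j>k$, so there the right-hand side of (1) is at most $\mu_k$. □

Inequality (1) serves only in the analysis. The algorithm never has to find it.

**Theorem 3.** *0/1-OPT reduces to 0/1-PSEP.*

*Proof.* Given $c\in\mathbb Z^n$, put $w_j=2^nc_j+2^{j-1}$. For $y\in\{0,1\}^n$ we have

$$
w^Ty=2^n\,c^Ty+\sum_{j=1}^n2^{j-1}y_j, \tag{2}
$$

and the last sum lies between $0$ and $2^n-1$. Hence a maximizer of $w^Tx$ over $X$ also maximizes $c^Tx$. Moreover, the components of $y$ are the binary digits of $w^Ty \bmod 2^n$.

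Start with $v=\bar x$, and for $k=1,\dots,n$ do the following.

1. Compute $\mu=\max\{w^Tx\mid x\in T(v)\cap C_k\}$.
2. Replace $v$ by the 0/1 vector $y$ with $\sum_j2^{j-1}y_j\equiv\mu \pmod{2^n}$.

We show that after round $k$ the point $v$ maximizes $w^Tx$ over $X\cap C_k$. This is clear for $k=0$. If it holds for $k-1$, then step 1 gives $\mu=\mu_k$ by Lemma 2. Thus $\mu=w^Ty$ for a maximizer $y\in X\cap C_k$, and by (2) step 2 recovers this $y$. After round $n$, the point $v$ is therefore optimal over $X$.

In step 1 we have $v\in X$. A point can thus be separated from $T(v)\cap C_k$ by checking the constraints of $C_k$ and calling 0/1-PSEP at $v$. By Theorem 2, each of the $n$ rounds takes polynomial time. □

Lemma 1 and Theorem 3 together prove Theorem 1. They also give the four-fold equivalence of [4], which includes the polynomial time equivalence of augmentation and optimization [6, 18].

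**Corollary 1.** *For every family of 0/1 polytopes, any two of 0/1-OPT, 0/1-AUG, 0/1-SEP and 0/1-PSEP reduce to each other.*

*Proof.* We have reduced 0/1-OPT to 0/1-PSEP, 0/1-PSEP to 0/1-AUG, and 0/1-AUG to 0/1-OPT. The equivalence of 0/1-OPT and 0/1-SEP is the classical case $K=P$ of Theorem 2. Here $\varphi$ is polynomial in $n$ because $P=\bigcap_{v\in X}T(v)$, and the objective $w$ of (2) has a unique maximizer, which is a 0/1 point. □

## 5. Strong polynomiality and the number of cones

As noted in [4], the preprocessing of Frank and Tardos [5] makes the equivalence in Theorem 1 strongly polynomial. We check this for the reductions above, under the usual convention that the length of an oracle's answer is polynomial in the length of the question.

Given $g\in\mathbb Q^n$ and a positive integer $M$, the algorithm of [5] finds $\hat g\in\mathbb Z^n$ such that $\hat g^Tb$ and $g^Tb$ have the same sign for all $b\in\mathbb Z^n$ with $\|b\|_1<M$. It runs in polynomial time. Its number of arithmetic operations and the encoding length of $\hat g$ are polynomial in $n$ and $\log M$.

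Take $M=2n(n!)^2+1$. By Cramer's rule, the difference of two extreme points of $P$, or of two extreme points of $N(\bar x)$, is a positive multiple of such a vector $b$. Hence $g$ and $\hat g$ have the same maximizers over these polytopes. We apply this to $g=c$ in Theorem 3 and to $g=x^*-\bar x$ in Lemma 1, keeping the original $x^*$ for the final sign test. Both reductions then use a number of arithmetic operations and oracle calls that is polynomial in $n$ alone.

Our algorithm calls primal separation at no more than $n$ extreme points. In the oracle model this number cannot be lowered.

**Proposition 1.** *Suppose that a deterministic algorithm solves 0/1-OPT for all 0/1 polytopes $P\subseteq\mathbb R^n$, and that it accesses $P$ only by calling 0/1-PSEP at 0/1 points of $P$. Then on some input it makes calls at $n$ or more different points.*

*Proof.* Run the algorithm on the unit cube with $\bar x=0$ and $c=(1,\dots,1)$. If it uses fewer than $n$ points, then for some $i\in\{0,\dots,n-1\}$ none of them has exactly $i$ ones. Consider the 0/1 polytope $P_i=\{x\in[0,1]^n\mid \sum_jx_j\le i\}$. Near a 0/1 point with fewer than $i$ ones, $P_i$ coincides with the cube, so the same inequalities are tight there. An oracle for $P_i$ may therefore repeat the answers given for the cube at all such points. With this oracle, the algorithm either makes a call at a point with more than $i$ ones or returns $(1,\dots,1)$. Neither point lies in $P_i$, a contradiction. □
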